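\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\title{Subset Sums Determine the Learning Coefficient of the 2PL Model with Anonymous Respondents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint-parameter two-parameter logistic (2PL) model with $M$ items, $L\ge1$ nonzero discriminations, and $N$ respondents whose abilities are not all equal has learning coefficient $(M+L+N-2)/2$. We ask what happens when the answer sheets are anonymous. For $L\ge2$, for every value of the item parameters, and for almost all abilities, we prove that the local learning coefficient becomes $\frac12\min\{M+L+N-2,\kappa\}$. Here $\kappa$ is an explicit integer that counts the distinct subset sums of the discriminations and the additive relations among them. For $M\ge3$ it equals $3M-2$ for a Rasch test and $2^M-1$ for a generic test. We show that $\kappa$ is determined by the true response distribution and give the corresponding global formulas. When the relations determine the discriminations up to scale, and also when the true responses are independent, we obtain the learning coefficient and multiplicity for every realizable distribution, including all patterns of tied abilities. Finally, $\kappa/2$ is the exact learning coefficient of the latent class 2PL model with sufficiently many classes, for every true ability distribution with infinite support.
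\end{abstract}
\noindent\textbf{Keywords:} item response theory; two-parameter logistic model; learning coefficient; real log canonical threshold; subset sums; Chebyshev system; latent class model.

\section{Introduction}

This paper studies the learning coefficient of the two-parameter logistic (2PL) model when the answer sheets do not carry the names of the respondents.

For a realizable true distribution $q$ and a sample $X_1,\dots,X_n$, the negative log marginal likelihood of an analytic model has the expansion
\[
-\sum_{l=1}^n\log q(X_l)+\lambda\log n-(m-1)\log\log n+O_p(1)
\]
\citep{Watanabe}. The learning coefficient $\lambda$ is half the number of parameters in a regular model. In a singular model, $\lambda$ and the multiplicity $m$ depend on $q$. They are the inputs to the criterion sBIC \citep{DrtonPlummer}.

\citet{SIK} computed both quantities for the joint-parameter 2PL model, in which the abilities of $N$ respondents are unknown parameters. If $L\ge1$ of the $M$ discriminations are nonzero and the abilities are not all equal, their result is
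\begin{equation}\label{eq:named}
\lambda=\frac{M+L+N-2}{2},\qquad m=1.
\end{equation}
Their sampling scheme requires that repeated responses can be attributed to the same respondent. \citet{Suzuki} instead integrated the abilities against a known normal distribution. He decomposed the kernel of the Fisher information matrix and derived an upper bound on $\lambda$ for multidimensional abilities.

Unknown ability distributions have been studied from the viewpoint of identifiability. For the Rasch model, only finitely many functionals of that distribution are identified, and adding latent classes eventually stops enlarging the model \citep{CressieHolland,LCG}. \citet{Haberman} showed that the 2PL model with an unconstrained ability distribution has identifiability problems that the Rasch model does not have. The value $2^M-1$ below is a form of the phenomenon he described. To our knowledge, the learning coefficient has not been determined when both the discriminations and the ability distribution are estimated.

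We use the parameters of the joint model. Let $M,N\ge2$ and
\[
(a,b,\theta)\in\Theta:=\R^M\times\R^M\times\R^N,\qquad c_j:=a_jb_j,\qquad \sigma(t):=\frac1{1+e^{-t}}.
\]
A respondent of ability $t$ answers item $j$ correctly with probability $\sigma(a_j(t-b_j))$, independently over $j$. The sheet $x\in\{0,1\}^M$ then has probability
\[
\pi_t(x)=\frac{e^{(ta-c)\cdot x}}{Z(t)},\qquad Z(t)=\prod_{j=1}^M(1+e^{a_jt-c_j}).
\]
One observation is the sheet of a respondent chosen uniformly at random. If the name is recorded, the Kullback--Leibler divergence is $1/N$ times that of the joint model, and \eqref{eq:named} applies. If it is not, we obtain the \emph{anonymous 2PL model}
\begin{equation}\label{eq:model}
p(x)=p(x\mid a,b,\theta)=\frac1N\sum_{i=1}^N\pi_{\theta_i}(x).
\end{equation}
We fix $M,N$ and let the number of sheets tend to infinity. We do not impose $\theta_1=0$, since the redundant translation changes neither ranks nor learning coefficients.

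Our main finding is that \eqref{eq:named} survives anonymity up to a ceiling, and that the ceiling depends on the additive structure of $a$. Let $A:=\{j:a_j\ne0\}$ and $L:=\#A$. A \emph{relation} is a nonzero $v\in\{-1,0,1\}^M$ that is supported in $A$ and satisfies $a\cdot v=0$. It is \emph{proper} if $v_j=0$ for some $j\in A$. Let $\Lambda$ be the linear span of the proper relations, and put
\[
D:=\#\{a\cdot x:x\in\{0,1\}^M\}-1,\qquad \rho:=\dim\Lambda,\qquad
\varepsilon:=\begin{cases}1,&\text{some relation lies outside }\Lambda,\\0,&\text{otherwise},\end{cases}
\]
\begin{equation}\label{eq:kappa}
\kappa:=M-L+D+2\rho+\varepsilon,\qquad r:=\min\{M+L+N-2,\ \kappa\}.
\end{equation}
For every $(a,b)$ with $L\ge2$ and almost every $\theta$, the local learning coefficient is $r/2$. For ten items the ceiling takes the following values.
\begin{center}
\begin{tabular}{lrrr}
\hline
Discriminations & $D$ & $\rho$ & $\kappa$\\
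\hline
all equal to $1$ (Rasch test) & 10 & 9 & 28\\
five equal to $1$, five equal to $\sqrt2$ & 35 & 8 & 51\\
$1,2,\dots,10$ & 55 & 9 & 73\\
all subset sums distinct & 1023 & 0 & 1023\\
\hline
\end{tabular}
\end{center}
We prove that $r/2$ is also the global learning coefficient for almost every parameter with given $A$ and $\Lambda$. For large $N$, this holds whenever the abilities take at least $D$ values. Tied abilities, which play no role in \eqref{eq:named}, now create singularities. We resolve all of them when $\rho=L-1$, which includes Rasch tests with at least three items.

Section 2 finds the local form of the divergence and the rank of the Fisher information matrix. Section 3 recalls the facts we need about learning coefficients and treats independent responses. Section 4 proves the local and global formulas and applies them to latent class models. Section 5 concludes. Three lemmas are proved in the appendices.

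\section{Singular Structure of the Anonymous 2PL Model}

Let $k$ denote the number of distinct values among $\theta_1,\dots,\theta_N$. We call a parameter \emph{nondegenerate} if $L\ge2$ and $k\ge2$. For $P=(a^*,b^*,\theta^*)$ and $q=p(\cdot\mid P)$, define
\[
K(a,b,\theta):=\sum_xq(x)\log\frac{q(x)}{p(x\mid a,b,\theta)}.
\]
For nonnegative functions, $F\asymp G$ means that each is at most a constant multiple of the other near $P$. All probabilities are positive, so $K\asymp|p-q|^2$. The Fisher information matrix $I(P)$ is the Hessian of $K$ at $P$. Hence, if $K\asymp\sum_l f_l^2$ with $f_l$ analytic, then $\ker I(P)$ is the common kernel of the differentials $df_l(P)$.

\subsection{Additive Relations and the Local Form of the Divergence}

We start from a version of the Dutch identity \citep{CressieHolland,Holland}:
\begin{equation}\label{eq:dutch}
\log p(x)=-c\cdot x+\psi(a\cdot x),\qquad
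\psi(y):=\log\frac1N\sum_{i=1}^N\frac{e^{y\theta_i}}{Z(\theta_i)}.
\end{equation}
The derivative $\psi''(y)$ is the variance of the $\theta_i$ under weights proportional to $e^{y\theta_i}/Z(\theta_i)$. On compact sets it is therefore comparable to
\[
V:=\sum_{i=1}^N(\theta_i-\bar\theta)^2,\qquad \bar\theta:=\frac1N\sum_{i=1}^N\theta_i .
\]
Write $v\in\{-1,0,1\}^M$ as $v^+-v^-$, where $v^\pm\in\{0,1\}^M$ have disjoint supports. Let $\ee_j$ be the $j$th unit vector. If $v_j=0$, then \eqref{eq:dutch} gives the log odds ratio
\begin{equation}\label{eq:odds}
\Delta(v,j):=\log\frac{p(v^++\ee_j)\,p(v^-)}{p(v^+)\,p(v^-+\ee_j)}
=a_j\,(a\cdot v)\int_0^1\!\!\int_0^1\psi''(a\cdot v^-+\alpha\,a\cdot v+\beta a_j)\,d\alpha\,d\beta .
\end{equation}

\begin{lemma}\label{lem:ident}
\begin{itemize}
\item[(1)] If $\varepsilon=1$, exactly two relations $\pm v_0$ lie outside $\Lambda$. In all cases, $\{0,1\}^A$ has $D+\varepsilon+1$ classes modulo $\Lambda$.
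\item[(2)] A parameter is nondegenerate if and only if $p$ is not a product distribution.
\item[(3)] At a nondegenerate parameter, $p$ determines $A$, $\Lambda$, $D+\varepsilon$, $\kappa$, and the numbers $c\cdot v$ for $v\in\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) If $\varepsilon=0$, the classes modulo $\Lambda$ are the level sets of $a\cdot x$. Suppose that a relation $v_0$ lies outside $\Lambda$. Its support is then $A$. If a relation $v\ne\pm v_0$ also had support $A$, then $v_0$ would be the sum of the proper relations $(v_0+v)/2$ and $(v_0-v)/2$. Thus all other relations are proper. A third pattern $x\in\{0,1\}^A$ with $a\cdot x=a\cdot v_0^\pm$ would likewise give $v_0=(v_0^+-x)+(x-v_0^-)\in\Lambda$. Hence $\{v_0^+,v_0^-\}$ is a level set. It splits into two classes, and no other level set splits.

(2) If $L\le1$ or $k=1$, then $p$ is a product. Otherwise $\Delta(\ee_l,j)\ne0$ for distinct $j,l\in A$, whereas all $\Delta(v,j)$ vanish for a product.

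(3) By \eqref{eq:odds}, $\Delta(v,j)=0$ if and only if $a_j(a\cdot v)=0$. Thus $j\in A$ if and only if $\Delta(\ee_l,j)\neq0$ for some $l\ne j$. A nonzero $v$ supported in $A\setminus\{j\}$, where $j\in A$, is a relation if and only if $\Delta(v,j)=0$. This determines $\Lambda$, and then (1) determines $D+\varepsilon$ and $\kappa$. Finally, $c\cdot v=\log\{p(v^-)/p(v^+)\}$ for every relation $v$.
\end{proof}

Fix a nondegenerate $P$. In local statements, $A,D,\Lambda,\rho,\varepsilon,k$ always refer to $P$. Let $p_A,q_A$ be the marginal distributions of the items in $A$, and let $K_A$ be their divergence. Let $y_0<\dots<y_D$ be the subset sums of $a^*$. Define
\[
\gamma_l(t):=\sum_{x:\,a^*\cdot x=y_l}\pi_t(x),\qquad
\gamma:=(\gamma_1,\dots,\gamma_D),\qquad
\Gamma:=\frac1N\sum_{i=1}^N\gamma(\theta_i).
\]
The curve $\gamma$ depends on the variable parameters of the items in $A$. Choose proper relations $v_1,\dots,v_\rho$ that form a basis of $\Lambda$, and put
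\[
z:=\bigl(a\cdot v_l,\ (c-c^*)\cdot v_l\bigr)_{l=1}^{\rho}\in\R^{2\rho},\qquad
h:=\log\frac{p_A(v_0^+)\,q_A(v_0^-)}{q_A(v_0^+)\,p_A(v_0^-)}.
\]
The function $h$ is used only when $\varepsilon=1$.

Comparing patterns that have the same weighted score is the classical device for estimating difficulties when the discriminations are known \citep{VerhelstGlas}. The next proposition shows that, for unknown discriminations, each independent proper relation identifies two parameters.

\begin{prop}\label{prop:local}
Near a nondegenerate $P$,
\begin{equation}\label{eq:local}
K\asymp\sum_{j\notin A}a_j^2+K_A,\qquad
K_A\asymp|z|^2+\varepsilon h^2+|\Gamma-\Gamma(P)|^2.
\end{equation}
In particular, $K$ is equivalent to a sum of squares of $\kappa$ analytic functions.
\end{prop}

\begin{proof}
Let $j\notin A$ and $l\in A$. By \eqref{eq:odds}, $|\Delta(\ee_l,j)|\asymp|a_j|$. This log odds ratio is a smooth function of $p$ that vanishes at $q$, so $a_j=O(|p-q|)$. Also $|p_A-q_A|=O(|p-q|)$. Conversely, setting $a_j=0$ for all $j\notin A$ changes $p$ by $O(\sum_{j\notin A}|a_j|)$ and turns it into the product of $p_A$ and a uniform distribution. Since $q$ is the product of $q_A$ and the same uniform distribution, the first equivalence follows.

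For the second, we may assume $L=M$. Write $x\sim x'$ if $a^*\cdot x=a^*\cdot x'$, and put $f=\log(p/q)$. The expression
\[
\sum_{x\sim x'}\left(\frac{p(x)}{q(x)}-\frac{p(x')}{q(x')}\right)^2+|\Gamma-\Gamma(P)|^2
\]
is a positive definite quadratic form in $p-q$ on the space of vectors with sum zero. Therefore
\[
K\asymp\sum_{x\sim x'}\{f(x)-f(x')\}^2+|\Gamma-\Gamma(P)|^2.
\]
For $x\sim x'$ and $v=x-x'$, equation \eqref{eq:dutch} gives
\begin{equation}\label{eq:pair}
f(x)-f(x')=-(c-c^*)\cdot v+(a\cdot v)\int_0^1\psi'(a\cdot x'+\alpha\,a\cdot v)\,d\alpha .
\end{equation}
This is $O(|z|)$ if $v\in\Lambda$, and it is $\pm h$ if $v=\pm v_0$.

Now let $v$ be a proper relation with $v_j=0$. Apply \eqref{eq:pair} to $(v^+,v^-)$ and to $(v^++\ee_j,v^-+\ee_j)$. At $P$, the two integrals are $\psi'(a^*\cdot v^-)$ and $\psi'(a^*\cdot v^-+a_j^*)$. They differ because $\psi''>0$. The two equations can thus be solved for $a\cdot v$ and $(c-c^*)\cdot v$, with bounded coefficients near $P$. It follows that $\sum_{x\sim x'}\{f(x)-f(x')\}^2\asymp|z|^2+\varepsilon h^2$.
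\end{proof}

\subsection{The Rank of the Fisher Information Matrix}

The following lemma is a special case of known results on extended Chebyshev spaces \citep[see][]{Mazure}. Appendix A gives a short direct proof.

\begin{lemma}\label{lem:cheb}
At the true item parameters, for every nonzero $\xi\in\R^D$, the function $\xi\cdot\gamma'(t)$ has at most $D-1$ real zeros, counted with multiplicity. Consequently:
\begin{itemize}
\item[(1)] If $t_1,\dots,t_n$ are distinct, $J\subseteq\{1,\dots,n\}$, and $n+\#J\le D$, then the vectors $\gamma'(t_l)$ $(1\le l\le n)$ and $\gamma''(t_l)$ $(l\in J)$ are linearly independent.
\item[(2)] Any $D-1$ distinct points form the zero set of some $\xi\cdot\gamma'$, and these zeros are simple.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:rank}
Let $r$ and $\kappa$ be as in \eqref{eq:kappa}.
\begin{itemize}
\item[(1)] At every nondegenerate $P$, we have $\rank I(P)\le r$. If $k\ge D$, then $\rank I(P)=r=\kappa$.
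\item[(2)] For every $(a,b)$ with $L\ge2$, we have $\rank I(a,b,\theta)=r$ for almost every $\theta\in\R^N$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Proposition \ref{prop:local} gives $\rank I(P)\le\kappa$. The affine transformations
\begin{equation}\label{eq:affine}
(a_j,b_j,\theta_i)\longmapsto(a_j/\alpha,\ \alpha b_j+\beta,\ \alpha\theta_i+\beta),\qquad\alpha\ne0,
\end{equation}
preserve $p$. Using them to normalize two distinct abilities, we see that $K_A$ depends on only $2L+N-2$ local coordinates. Hence $\rank I(P)\le M+L+N-2$.

By \eqref{eq:pair}, $dh(P)=-v_0\cdot dc+\psi'(a^*\cdot v_0^-)\,v_0\cdot da$, and $v_0\notin\Lambda$. Thus the differentials at $P$ of the $a_j$ $(j\notin A)$, of $z$, and of $h$ are independent and do not involve $d\theta$. If $k\ge D$, then $\partial\Gamma/\partial\theta$ has rank $D$ by Lemma \ref{lem:cheb}, so the total rank is $\kappa$.

(2) By \eqref{eq:local}, we may assume $L=M$ and use $(a,c,\theta)$ as coordinates. Put $\sigma_j(t)=\sigma(a_jt-c_j)$. For $\beta\in\C^M$, define the following functions of $x$:
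\[
g_t(x):=e^{(ta-c)\cdot x},\qquad
u_\beta(t)(x):=\sum_j\beta_j\{x_j-\sigma_j(t)\}\,\pi_t(x).
\]
The column space of the Jacobian of $p$ is spanned by
\[
\sum_i\theta_iu_\beta(\theta_i),\qquad \sum_iu_\beta(\theta_i)\qquad(\beta\in\C^M),\qquad u_a(\theta_1),\dots,u_a(\theta_N).
\]
These vectors are meromorphic in $\theta\in\C^N$. Their maximal rank $r_0$ away from the poles is therefore attained for almost every real $\theta$. Any limit of families of vectors in these column spaces has rank at most $r_0$. We take two such limits.

First, let $\tau=(c_1+\pi\ii)/a_1$, so that $Z(\tau)=0$. Let $J\ni1$ be the set of $j$ for which $\sigma_j$ has a pole at $\tau$. Each of these poles is simple, with residue $1/a_j$. Put
\[
H:=\Bigl\{\beta\in\C^M:\sum_{j\in J}\beta_j/a_j=0\Bigr\},\qquad\text{so that}\quad\C^M=H\oplus\C a.
\]
As $\theta_2\to\tau$ with the other abilities fixed,
\begin{align*}
(\theta_2-\tau)Z(\theta_2)\,u_a(\theta_2)&\longrightarrow-(\#J)\,g_\tau,\\
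Z(\theta_2)\sum_iu_\beta(\theta_i)&\longrightarrow(\beta\cdot x-\text{const})\,g_\tau\qquad(\beta\in H),\\
\sum_i(\theta_i-\theta_2)u_\beta(\theta_i)&\longrightarrow\sum_{i\ne2}(\theta_i-\tau)u_\beta(\theta_i)\qquad(\beta\in\C^M).
\end{align*}
Second, fix a real $t_0\ne\operatorname{Re}\tau$. By Dirichlet's approximation theorem, there are real $T_n\to\infty$ with $e^{\ii a_jT_n}\to1$ for all $j$. Put $\theta_1=t_0+\ii T_n$ and divide the last family by $\theta_1-\tau$. Since $u_\beta(t)$ depends on $t$ only through the $e^{a_jt}$, the result tends to $u_\beta(t_0)$. We conclude that, for all real $\theta_3,\dots,\theta_N$,
\[
r_0\ge\dim\bigl(E+\operatorname{span}\{u_a(\theta_3),\dots,u_a(\theta_N)\}\bigr),
\]
where
\[
E:=\{u_\beta(t_0):\beta\in\C^M\}+\C g_\tau+\{(\beta\cdot x)g_\tau:\beta\in H\}.
\]
Let $W:=\operatorname{span}\{u_a(t):t\in\R\}$. We can choose $\theta_3,\theta_4,\dots$ so that each raises the dimension by one until $E+W$ is reached. Hence
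\begin{equation}\label{eq:r0}
r_0\ge\min\{\dim E+N-2,\ \dim(E+W)\}.
\end{equation}

We first compute $\dim E$. The numbers $\zeta_j=e^{a_j(\tau-t_0)}$ have modulus different from $1$. Thus the functions $g_{t_0}(x)\prod_{j\in S}\zeta_j^{x_j}$, for $S\subseteq\{1,\dots,M\}$, form a basis of the functions on $\{0,1\}^M$. In this basis, an affine function times $g_{t_0}$ involves only sets with $\#S\le1$. An affine function times $g_\tau$ involves only sets with $\#S\ge M-1$. For $M\ge3$, this gives $\dim E=2M$. For $M=2$, the vector $g_\tau$ corresponds to $S=\{1,2\}$, so $\dim E\ge3$. In that case $\rho=0$ and $\kappa=3$.

It remains to show that $\dim(E+W)=\kappa$. Let $\widehat W:=\operatorname{span}\{\pi_t:t\in\R\}$. This space consists of the products of $e^{-c\cdot x}$ with functions of $a\cdot x$, and it has dimension $D+1$. Since $u_a(t)=\partial_t\pi_t$, the space $W$ consists of the elements of $\widehat W$ with sum zero. The elements of $E$ also have sum zero, being limits of tangent vectors. Thus $\dim(E+W)=\dim(E+\widehat W)-1$. Because $g_{t_0}$, $g_\tau$, and $(a\cdot x)g_\tau$ lie in $\widehat W$,
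\[
E+\widehat W=\widehat W+\{(\alpha\cdot x)g_{t_0}+(\beta\cdot x)g_\tau:\alpha,\beta\in\C^M\}.
\]
The function in braces lies in $\widehat W$ if and only if
\[
(\alpha\cdot v)e^{t_0y}+(\beta\cdot v)e^{\tau y}=0
\qquad\text{whenever } v=x-x',\quad y=a\cdot x=a\cdot x'.
\]
A proper relation with $v_j=0$ occurs at two levels $y$ and $y+a_j$. Since $\zeta_j\ne1$, it imposes exactly the conditions $\alpha\cdot v=\beta\cdot v=0$. The relation $v_0$, if present, occurs at one level and imposes one further independent condition. Therefore $\dim(E+W)=D+2\rho+\varepsilon=\kappa$. By \eqref{eq:r0}, $r_0\ge r$.
\end{proof}

\section{Preliminaries on Learning Coefficients and a Basic Example}

\subsection{Local and Global Learning Coefficients}

Let $q$ be realizable and $\Theta^*:=\{K=0\}$. For $P\in\Theta^*$ and a small neighborhood $U$ of $P$, the largest pole of the zeta function $\zeta\mapsto\int_UK^\zeta$ is $-\lambda(P)$, and its order is $m(P)$. Equivalently \citep[Chapter 7]{Watanabe},
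\begin{equation}\label{eq:vol}
\vol\bigl(U\cap\{K\le\delta^2\}\bigr)\asymp\delta^{2\lambda(P)}\bigl(\log(1/\delta)\bigr)^{m(P)-1}\qquad(\delta\to0).
\end{equation}
As in \citet{SIK}, the global quantities are
\[
\lambda:=\min_{P\in\Theta^*}\lambda(P),\qquad m:=\max\{m(P):P\in\Theta^*,\ \lambda(P)=\lambda\}.
\]
They govern the marginal likelihood under a bounded, compactly supported prior density that is positive and smooth near a parameter attaining $(\lambda,m)$.

The local pair is unchanged by analytic changes of coordinates, by replacing $K$ with an equivalent function, and by dropping variables on which $K$ does not depend. At the origin of $\R^d$, the pair is $(d/2,1)$ for $|y|^2$ and $(d/4,1)$ for $|y|^4$. For $y_1^2y_2^2$ it is $(1/2,2)$. We also use additivity.

\begin{lemma}[\citealp{Lin}]\label{lem:add}
Let $K_1,K_2$ be nonnegative analytic functions of disjoint sets of variables, with local pairs $(\lambda_1,m_1)$ and $(\lambda_2,m_2)$. Then $K_1+K_2$ has local pair $(\lambda_1+\lambda_2,\ m_1+m_2-1)$.
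\end{lemma}

\subsection{The Case in Which the True Responses Are Independent}

By Lemma \ref{lem:ident}, the following example covers exactly the distributions that have no nondegenerate realizing parameter.

\begin{example}\label{ex:product}
Let $q$ be a product distribution with success probabilities $q_j\in(0,1)$, and let $R:=\#\{j:q_j\ne1/2\}$. Then
\[
(\lambda,m)=
\begin{cases}
\left(\dfrac M2,\ M+1\right),&R=0,\\[3mm]
\left(\dfrac M2,\ 1\right),&R=1,\\[3mm]
\left(\dfrac M2+\dfrac{N-1}4,\ M-R+1\right),&R\ge2.
\end{cases}
\]
\end{example}

\begin{proof}
Let $\mu_j$ be the mean of $x_j$ under $p$. We claim that, near any $P\in\Theta^*$,
\[
K\asymp\sum_j(\mu_j-q_j)^2+V^2\sum_{j<l}a_j^2a_l^2 .
\]
The lower bound follows from $|\Delta(\ee_l,j)|\asymp|a_ja_l|V$. For the upper bound, note that $p$ is a polynomial in the means and the central moments
\[
\frac1N\sum_i\prod_{j\in S}\{\sigma(a_j(\theta_i-b_j))-\mu_j\},\qquad\#S\ge2.
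\]
These moments vanish for $q$, and they are $O(|a_ja_l|V)$ for any distinct $j,l\in S$. This proves the claim.

We have $\mu_j-1/2=a_j\beta_j$, where
\[
\beta_j:=\frac1N\sum_i\int_0^{\theta_i-b_j}\sigma'(a_jt)\,dt,\qquad\frac{\partial\beta_j}{\partial b_j}<0.
\]
So $\beta_j$ can replace $b_j$ as a coordinate. Order the items so that $q_j\ne1/2$ exactly for $j\le R$. For these items $a_j^*\ne0$, and $\eta_j:=\mu_j-q_j$ can replace $\beta_j$.

If $R\ge2$, then $K\asymp\sum_{j\le R}\eta_j^2+V^2+\sum_{j>R}a_j^2\beta_j^2$. The form $V$ has rank $N-1$, so Lemma \ref{lem:add} gives the result. The largest multiplicity occurs where $a_j=\beta_j=0$ for all $j>R$.

If $R=1$, then $K\asymp\eta_1^2+\sum_{j>1}a_j^2(\beta_j^2+V^2)$. For fixed $\theta$ with $V>0$, the set $\{K\le\delta^2\}$ has local volume $O(\delta^M\log^{M-1}(2+1/V))$. The logarithmic factor is locally integrable in $\theta$, so the total volume is $O(\delta^M)$. Near a realizing parameter with $a_2=\dots=a_M=0$, the region $|\eta_1|,|a_2|,\dots,|a_M|\le\delta$ gives the matching lower bound.

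If $R=0$, dropping the term in $V$ bounds the volume by $O(\delta^M\log^M(1/\delta))$. Near $a=\beta=0$, the region where $|a_j|\le\delta^{1/2}$ and $|a_j\beta_j|\le\delta$ for all $j$ has volume of this order, and $K=O(\delta^2)$ on it. The last two cases now follow from \eqref{eq:vol}.
\end{proof}

\section{General Formulas for the Anonymous Model}

\subsection{Local Formulas}

We call $a$ \emph{rigid} if $L\ge2$ and $\rho=L-1$. The proper relations then determine $a$ up to scale, and
\[
\varepsilon=0,\qquad\kappa=M+L-2+D.
\]
Examples are $(1,\dots,1)$ for $M\ge3$ and $(1,2,\dots,M)$ for $M\ge5$.

Let $t_1<\dots<t_k$ be the distinct abilities. A value is \emph{tied} if at least two respondents have it. Let $\nu$ be the number of pairs of consecutive tied values that are separated by an even number, possibly zero, of untied values. Similar multiplicity patterns govern the geometry of power-sum maps \citep{Arnold,ABDR}.

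\begin{theorem}\label{thm:local}
Let $P$ be nondegenerate.
\begin{itemize}
\item[(1)] If $\rank I(P)=r$, then
\[
\lambda(P)=\frac12\min\{M+L+N-2,\ \kappa\},\qquad m(P)=1.
\]
This holds whenever $k\ge D$. For each $(a^*,b^*)$ with $L\ge2$, it holds for almost every $\theta^*$.
\item[(2)] If $a^*$ is rigid, then, with no further condition,
\[
\lambda(P)=\frac{M+L-2}2+
\begin{cases}
\dfrac{N+k}4,&k+\nu<D,\\[3mm]
\min\left\{\dfrac{N+k}4,\ \dfrac D2\right\},&k+\nu\ge D,
\end{cases}
\]
\[
m(P)=\begin{cases}2,&k<D\le k+\nu\ \text{ and }\ N+k=2D,\\1,&\text{otherwise}.\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
(1) If $r=\kappa$, the $\kappa$ functions in Proposition \ref{prop:local} have independent differentials and are part of a coordinate system. If $r=M+L+N-2$, the proof of Theorem \ref{thm:rank}(1) shows that $K$ is equivalent to a function of $r$ coordinates, whose Hessian is then positive definite. In both cases the pair is $(r/2,1)$. The remaining assertions follow from Theorem \ref{thm:rank}.

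(2) Use \eqref{eq:affine} to fix $(a_j,b_j)$ at its true value for one $j\in A$. Since $\Lambda$ is the orthogonal complement of $a^*$ in $\R^A$, the components of $z$ are coordinates for the other $2L-2$ parameters of the items in $A$. Replacing these parameters by their true values changes $\Gamma$ by $O(|z|)$. Hence
\[
K\asymp\sum_{j\notin A}a_j^2+|z|^2+|F(\theta)|^2,\qquad
F(\theta):=\sum_i\{\gamma(\theta_i)-\gamma(\theta_i^*)\},
\]
where $\gamma$ is now the fixed curve of Lemma \ref{lem:cheb}. The first two terms contribute $((M+L-2)/2,1)$. If $k\ge D$, then $F$ is a submersion and contributes $(D/2,1)$. If $N=k<D$, then $F$ is an immersion and contributes $(k/2,1)$. Both agree with the statement, so assume $k<D$ and $k<N$.

Group the respondents according to their true abilities $t_l$. Let $\mu_l$ be the mean of the $\theta_i$ in group $l$, and let $\eta_l$ be the vector of deviations from this mean. Then $\eta=(\eta_l)$ ranges over a space of dimension $N-k$. With group sizes $n_l$,
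\[
F=\sum_ln_l\{\gamma(\mu_l)-\gamma(t_l)\}+\frac12\sum_l|\eta_l|^2\gamma''(\mu_l)+O(|\eta|^3).
\]
Let $T$ be the $k$-dimensional span of the $\gamma'(t_l)$, and write $F=F_1+F_2$ with $F_1\in T$ and $F_2\in T^\perp$. Then $(F_1,\eta)$ is a coordinate system, and
\[
|F|^2\asymp|F_1|^2+|G(\eta)|^2,\qquad G:=F_2\big|_{F_1=0}.
\]
On $\{F_1=0\}$ we have $\mu_l-t_l=O(|\eta|^2)$. Therefore
\[
G(\eta)=Q(\eta)+O(|\eta|^3),\qquad Q(\eta):=\frac12\sum_{l\text{ tied}}|\eta_l|^2B_l,
\]
where $B_l$ is the projection of $\gamma''(t_l)$ to $T^\perp$. By Lemma \ref{lem:cheb}(1), any $D-k$ or fewer of the $B_l$ are linearly independent.

We claim that $Q$ vanishes only at the origin if and only if $k+\nu<D$. By Gordan's theorem of the alternative, the first condition means that some $\xi\in T^\perp$ has $\xi\cdot B_l>0$ for all tied $l$. In other words, some $f=\xi\cdot\gamma'$ vanishes at every $t_l$ and has positive derivative at every tied value. Such an $f$ has an odd number of zeros, counted with multiplicity, between consecutive tied values. It thus has at least $k+\nu$ zeros, and so $k+\nu\le D-1$. Conversely, suppose that $k+\nu\le D-1$. Add one new point between each of the $\nu$ pairs, and add $D-1-k-\nu$ points to the right of $t_k$. Lemma \ref{lem:cheb}(2) gives an $f$ whose zeros are these points and the $t_l$. Its derivative alternates in sign along the zeros, so it has the same sign at all tied values. This proves the claim.

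If $k+\nu<D$, then $|G|^2\asymp|\eta|^4$. So $|F|^2$ has the pair $(k/2+(N-k)/4,\,1)$.

Suppose that $k+\nu\ge D$. In polar coordinates $\eta=s\omega$, we have $G=s^2\widetilde G(s,\omega)$, where $\widetilde G$ is analytic and $\widetilde G(0,\omega)=Q(\omega)$. The Jacobian is $s^{N-k-1}$. Near a point of the sphere where $Q\ne0$, we have $|G|^2\asymp s^4$, which gives a simple pole at $-(N-k)/4$. By the claim, $Q$ also has zeros on the sphere. At each of them, more than $D-k$ of the blocks $\omega_l$ are nonzero, so $dQ$ maps onto $T^\perp$. The radial derivative $2Q(\omega)$ is zero, so the restriction of $dQ$ to the tangent space of the sphere is also onto. Hence $s$ and $y=\widetilde G\in\R^{D-k}$ are part of a coordinate system in which $|G|^2=s^4|y|^2$. The zeta function there has the same leading pole as
\[
\int_0^1s^{4\zeta+N-k-1}\,ds\int_{|y|\le1}|y|^{2\zeta}\,dy .
\]
Thus $|G|^2$ has learning coefficient $\min\{(N-k)/4,(D-k)/2\}$. Its multiplicity is two if these numbers are equal and one otherwise. Adding $k/2$ for $|F_1|^2$ completes the proof.
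\end{proof}

\begin{remark}
In the case $k+\nu<D$, each direction that enters at second order contributes $1/4$. This is the mechanism described by \citet{Kurumadani} for semiregular models, including mixtures with fixed weights. When $k<D\le k+\nu$, the second-order terms of different groups can cancel, and this produces the minimum and the double pole. For example, a Rasch test with $M=3$ and two tied pairs of respondents has $(\lambda(P),m(P))=(7/2,2)$.
\end{remark}

\subsection{Global Formulas}

To pass to global values, we must control every parameter that realizes $q$. We use two lemmas, proved in Appendices B and C.

\begin{lemma}\label{lem:unique}
Let $\gamma$ be the curve of Lemma \ref{lem:cheb}. Suppose that $\theta\in\R^N$ satisfies $k+\nu<D$ and that $\sum_i\gamma(\theta_i)=\sum_i\gamma(\theta_i')$. Then $\theta'$ is a permutation of $\theta$.
\end{lemma}

\begin{lemma}\label{lem:volume}
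Let $P$ be nondegenerate and $N>(D+\varepsilon)^2$. Then $\vol(U\cap\{K\le\delta^2\})=O(\delta^\kappa)$ for some neighborhood $U$ of $P$.
\end{lemma}

Let $X_{A,\Lambda}$ be the set of nondegenerate parameters with given $A$ and $\Lambda$. It is an open subset of the linear space
\[
\{(a,b,\theta):a_j=0\ (j\notin A),\ a\perp\Lambda\},
\]
and we give it the Lebesgue measure of that space. Part (1) below is therefore a statement about each row of the table in Section 1.

\begin{theorem}\label{thm:global}
Let $q=p(\cdot\mid P)$ with $P$ nondegenerate.
\begin{itemize}
\item[(1)] For every $N\ge2$, every $(A,\Lambda)$, and almost every $P\in X_{A,\Lambda}$,
\[
\lambda=\frac12\min\{M+L+N-2,\ \kappa\},\qquad m=1.
\]
\item[(2)] If $N>(D+\varepsilon)^2$, then for every $P$ with $k\ge D$,
\[
\lambda=\frac\kappa2,\qquad m=1.
\]
\item[(3)] If $a^*$ is rigid, then $(\lambda,m)$ is given by Theorem \ref{thm:local}(2), evaluated at any realizing parameter with the fewest distinct abilities.
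\end{itemize}
\end{theorem}

\begin{proof}
(1) Write $X=X_{A,\Lambda}$. By Lemma \ref{lem:ident}, $r$ is constant on $X$, and $\Theta^*\subseteq X$ for every $P\in X$. By Proposition \ref{prop:local}, $\ker I$ is tangent to $X$ at each point of $X$. The restriction $p|_X$ therefore has rank $\rank I-\operatorname{codim}X$. By Theorem \ref{thm:rank}, its maximal rank is $r':=r-\operatorname{codim}X$, and this rank is attained on an open set $X_0$ of full measure.

We use the following form of Sard's theorem \citep[Theorem 3.4.3]{Federer}: a smooth map sends the set where its rank is less than $r'$ to a set of $r'$-dimensional Hausdorff measure zero. Let $B=p(X\setminus X_0)$ be this image. Near each point of $X_0$, some $r'$ coordinates of $p$ form a submersion to $\R^{r'}$. The projection of $B$ to these coordinates is a null set, and so is its preimage under a submersion. Thus $p(\cdot\mid P)\notin B$ for almost every $P\in X$. For such $P$, every realizing parameter has Fisher rank $r$, and Theorem \ref{thm:local}(1) applies at each of them.

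(2) The local pair at $P$ is $(\kappa/2,1)$. By Lemma \ref{lem:ident}, every $P'\in\Theta^*$ is nondegenerate and has the same $D+\varepsilon$ and $\kappa$. Lemma \ref{lem:volume} and \eqref{eq:vol} give $\lambda(P')\ge\kappa/2$, with $m(P')=1$ in the case of equality.

(3) By Lemma \ref{lem:ident}, every realizing parameter has $a\in\R a^*\setminus\{0\}$ and $c-c^*\in\R a^*$. After a transformation \eqref{eq:affine}, which preserves $k$ and $\nu$, it has $(a,c)=(a^*,c^*)$. It then has the same $\sum_i\gamma(\theta_i)$ as $P$. If one realizing parameter has $k+\nu<D$, Lemma \ref{lem:unique} shows that all have the same $k$ and $\nu$, and we are done. Otherwise all have $k+\nu\ge D$. The local learning coefficient is then a function of $k$ that increases strictly until $N+k=2D$ and is constant afterwards. The multiplicity is also a function of $k$, and it equals one unless $N+k=2D$. So the smallest $k$ gives the global pair.
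\end{proof}

\begin{remark}
Some restriction is needed in (1) and (2). Take a Rasch test with $M=5$ and $N=6$ respondents forming three tied pairs. Then $D=5$, $k=3$, and $\nu=2$, so $\lambda\le\lambda(P)=25/4$. The proof of Theorem \ref{thm:local}(2) shows that the same distribution is realized nearby with six distinct abilities. There the local coefficient is $\kappa/2=13/2$, which is larger.
\end{remark}

The ceiling does not depend on the weights $1/N$ in \eqref{eq:model}. Consider the latent class 2PL model $p=\sum_{i=1}^Nw_i\pi_{\theta_i}$, where $w$ is an unknown point of the closed probability simplex, equipped with Lebesgue measure. In this model the sample size is the number of examinees, as is usual in item response theory.

\begin{cor}\label{cor:lc}
Let $q=\int\pi_t\,dG(t)$, where $L\ge2$ and the ability distribution $G$ has more than $D$ support points. If $N>(D+\varepsilon)^2$, then $q$ is realizable in the latent class 2PL model with $N$ classes, and in that model
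\[
\lambda=\frac\kappa2,\qquad m=1.
\]
\end{cor}

\begin{proof}
By Lemma \ref{lem:cheb} and Rolle's theorem, for $\xi\ne0$ the function $\xi\cdot\gamma$ takes each value at most $D$ times. So $\int\gamma\,dG$ lies on no supporting hyperplane of the convex hull of $\gamma(\R)$, and it is an interior point. Give small positive weights to $N-D-1\ge D$ distinct abilities, and represent the remainder by at most $D+1$ points using Carath\'eodory's theorem. After splitting weights if necessary, we obtain $\int\gamma\,dG=\sum_{i=1}^Nw_i\gamma(\theta_i)$ with all $w_i>0$ and $k\ge D$. This parameter realizes $q$, because $\pi_t$ is an affine function of $\gamma(t)$.

Replace $1/N$ by $w_i$ in the definitions of $\psi$ and $\Gamma$. By \eqref{eq:odds}, $q$ is not a product. Hence every realizing parameter gives positive weight to two distinct abilities, and $\psi''>0$ near it. The proofs of Lemma \ref{lem:ident}(3) and Proposition \ref{prop:local} therefore apply unchanged. At the parameter just constructed, the $\kappa$ functions in \eqref{eq:local} have independent differentials, so the local pair is $(\kappa/2,1)$. The last paragraph of Appendix C gives the bound $O(\delta^\kappa)$ at every realizing parameter.
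\end{proof}

\section{Conclusion}

For generic abilities, removing the names from the answer sheets leaves the learning coefficient $(M+L+N-2)/2$ unchanged until it reaches $\kappa/2$. After that, further respondents add no complexity. The ceiling counts the subset sums of the discriminations and the relations among them, and it can be read from the vanishing log odds ratios of the true distribution. It is also the learning coefficient of a sufficiently large latent class 2PL model when the true abilities are, for instance, normal. In that model, an arbitrarily small perturbation of a Rasch test with $M\ge3$ items changes $2\lambda$ from $3M-2$ to $2^M-1$.

Our formulas cover every realizable distribution whose discriminations are rigid or whose responses are independent. For other discriminations they leave out a null set of parameters in each $X_{A,\Lambda}$. When $N>(D+\varepsilon)^2$, this set contains only parameters with fewer than $D$ distinct abilities. We have not determined the learning coefficient on it, and we do not claim that the bound on $N$ is optimal.

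\begin{thebibliography}{99}

\bibitem[Acevedo et al.(2023)]{ABDR}
Acevedo, J., Blekherman, G., Debus, S., and Riener, C. (2023). The wonderful geometry of the Vandermonde map. arXiv:2303.09512.

\bibitem[Arkhipov et al.(2004)]{ACK}
Arkhipov, G. I., Chubarikov, V. N., and Karatsuba, A. A. (2004). \emph{Trigonometric Sums in Number Theory and Analysis}. de Gruyter.

\bibitem[Arnold(1986)]{Arnold}
Arnold, V. I. (1986). Hyperbolic polynomials and Vandermonde mappings. \emph{Functional Analysis and Its Applications}, 20, 125--127.

\bibitem[Cressie and Holland(1983)]{CressieHolland}
Cressie, N. and Holland, P. W. (1983). Characterizing the manifest probabilities of latent trait models. \emph{Psychometrika}, 48, 129--141.

\bibitem[Drton and Plummer(2017)]{DrtonPlummer}
Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. \emph{Journal of the Royal Statistical Society, Series B}, 79, 323--380.

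\bibitem[Federer(1969)]{Federer}
Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.

\bibitem[Haberman(2005)]{Haberman}
Haberman, S. J. (2005). Identifiability of parameters in item response models with unconstrained ability distributions. ETS Research Report RR-05-24.

\bibitem[Holland(1990)]{Holland}
Holland, P. W. (1990). The Dutch identity: A new tool for the study of item response models. \emph{Psychometrika}, 55, 5--18.

\bibitem[Kurumadani(2024)]{Kurumadani}
Kurumadani, Y. (2024). Learning coefficients in semi-regular models. arXiv:2406.02646.

\bibitem[Lin(2017)]{Lin}
Lin, S. (2017). Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. \emph{Journal of Algebraic Statistics}, 8, 22--55.

\bibitem[Lindsay et al.(1991)]{LCG}
Lindsay, B., Clogg, C. C., and Grego, J. (1991). Semiparametric estimation in the Rasch model and related exponential response models, including a simple latent class model for item analysis. \emph{Journal of the American Statistical Association}, 86, 96--107.

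\bibitem[Mazure(2011)]{Mazure}
Mazure, M.-L. (2011). Finding all systems of weight functions associated with a given extended Chebyshev space. \emph{Journal of Approximation Theory}, 163, 363--376.

\bibitem[Stein(1993)]{Stein}
Stein, E. M. (1993). \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.

\bibitem[Suzuki(2026)]{Suzuki}
Suzuki, J. (2026). Selecting the number of ability dimensions in item response theory using singular BIC. arXiv:2610.26144.

\bibitem[Suzuki et al.(2026)]{SIK}
Suzuki, J., Ikejiri, T., and Kurumadani, Y. (2026). Watanabe's learning coefficients in item response theory. arXiv:2610.23102.

\bibitem[Verhelst and Glas(1995)]{VerhelstGlas}
Verhelst, N. D. and Glas, C. A. W. (1995). The one parameter logistic model. In G. H. Fischer and I. W. Molenaar (eds.), \emph{Rasch Models}. Springer.

\bibitem[Watanabe(2009)]{Watanabe}
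Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

\end{thebibliography}

\section*{Appendix A: Proof of Lemma \ref{lem:cheb}}

\begin{proof}
At the true item parameters, $Z(t)=\sum_{l=0}^DC_le^{y_lt}$ with all $C_l>0$, and $\gamma_l=C_le^{y_lt}/Z$. Thus $\xi\cdot\gamma=Y/Z$, where $Y$ is a nonzero combination of $e^{y_1t},\dots,e^{y_Dt}$. In particular, $Y/Z$ is not constant. For $0\le l\le D$, put
\[
\mathcal D_l:=\prod_{j=0}^{l-1}\Bigl(\frac d{dt}-y_j\Bigr),\qquad
\phi_l:=\frac{\mathcal D_lY}{\mathcal D_lZ}.
\]
Each $\mathcal D_lZ$ is positive, $\phi_0=Y/Z$, and $\phi_D$ is constant. For $l<D$, let $\omega_l:=\mathcal D_{l+1}Z/\mathcal D_lZ>0$, and let $\Omega_l$ be a primitive of $\omega_l$. Differentiation gives
\[
\phi_l'=\omega_l(\phi_{l+1}-\phi_l),\qquad\text{and hence}\qquad
\bigl(e^{\Omega_l}\phi_l'/\omega_l\bigr)'=e^{\Omega_l}\phi_{l+1}'.
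\]
Let $l\le D-1$ be the largest index with $\phi_l'\not\equiv0$. By the second identity, $\phi_l'$ has no zeros. By the same identity and Rolle's theorem, lowering the index by one adds at most one zero, counted with multiplicity. So $\phi_0'$ has at most $D-1$ zeros.

For (1), add further points until there are exactly $D$ vectors. A nonzero $\xi$ orthogonal to all of them would give $D$ zeros. For (2), take a nonzero $\xi$ orthogonal to $\gamma'$ at the given points.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:unique}}

\begin{proof}
Suppose that $\theta'$ is not a permutation of $\theta$. Then
\[
f(t):=\#\{i:\theta_i\le t\}-\#\{i:\theta_i'\le t\}
\]
is a nonzero integer-valued step function with compact support, and $\int f\gamma'\,dt=0$. Let $S$ be its number of sign changes. If $S\le D-1$, Lemma \ref{lem:cheb}(2) gives a function $\xi\cdot\gamma'$ with one zero at each sign change and its other zeros to the right of the support of $f$. Then $\int f\,\xi\cdot\gamma'\,dt\ne0$, which is impossible. So $S\ge D$. We obtain a contradiction by showing that $S\le k+\nu$.

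Choose points $s_0<\dots<s_S$, different from all $\theta_i$ and $\theta_i'$, at which $f$ alternates in sign. Define disjoint weighted intervals as follows.
\begin{itemize}
\item Each $(s_{l-1},s_l)$ with $f(s_{l-1})<0<f(s_l)$ has weight $2$.
\item If $f(s_0)>0$, then $(-\infty,s_0)$ has weight $1$.
\item If $f(s_S)<0$, then $(s_S,\infty)$ has weight $1$.
\end{itemize}
Every $s_l$ is an endpoint of exactly one of these intervals, so the total weight is $S+1$. Across each interval, $f$ increases by at least the weight. The interval therefore contains at least that many of the $\theta_i$, counted with multiplicity.

Let $k_2$ be the number of tied values of $\theta$. If $k_2=0$, then $S+1\le k$. Suppose that $k_2\ge1$. The intervals that contain a tied value have total weight at most $2k_2$. Each remaining interval meets exactly one maximal run of untied values, and a run of $g$ values carries weight at most $g$. A run between two tied values can carry only intervals of weight $2$, so it carries at most $g-1$ when $g$ is odd. There are $k_2-1-\nu$ such odd runs. Hence
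\[
S+1\le2k_2+(k-k_2)-(k_2-1-\nu)=k+\nu+1 .\qedhere
\]
\end{proof}

\section*{Appendix C: Proof of Lemma \ref{lem:volume}}

The Fourier argument below is the one used for singular integrals in Tarry's problem \citep[see][]{ACK}.

\begin{proof}
By \eqref{eq:local}, the items outside $A$ contribute a factor $O(\delta^{M-L})$. We may thus assume $L=M$ and use the coordinates $(a,c,\theta)$. Put $d=D+\varepsilon$. If $\varepsilon=0$, let $\widetilde\gamma=\gamma$. If $\varepsilon=1$, let $\widetilde\gamma=(\gamma,\chi)$, where
\[
\chi(t):=\frac t{Z(t)}\int_0^1e^{t(a\cdot v_0^-+\alpha\,a\cdot v_0)}\,d\alpha .
\]
In the latter case, with $Y:=N^{-1}\sum_i\chi(\theta_i)$,
\begin{equation}\label{eq:extra}
e^{c\cdot v_0^+}p(v_0^+)-e^{c\cdot v_0^-}p(v_0^-)=(a\cdot v_0)\,Y.
\end{equation}

At the true item parameters, $Z,Z\widetilde\gamma_1,\dots,Z\widetilde\gamma_d$ form a basis of the space spanned by $e^{y_0t},\dots,e^{y_Dt}$ and, if $\varepsilon=1$, by $te^{(a^*\cdot v_0^-)t}$. This is the solution space of a linear differential equation of order $d+1$ with constant coefficients. Suppose that the first $d$ derivatives of $\xi\cdot\widetilde\gamma$ vanish at $t_0$. Then $Z(t)\,\xi\cdot\{\widetilde\gamma(t)-\widetilde\gamma(t_0)\}$ is a solution with a zero of order $d+1$. It vanishes identically, and so $\xi=0$.

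Fix a compact interval $\mathcal I$ with all $\theta_i^*$ in its interior. By compactness, there is $C_0>0$ such that
\[
\max_{1\le l\le d}|\xi\cdot\widetilde\gamma^{(l)}(t)|\ge2C_0|\xi|
\]
for all $t\in\mathcal I$, all $\xi\in\R^d$, and all $(a,c)$ near $(a^*,c^*)$. The derivatives of $\widetilde\gamma$ up to order $d+1$ are uniformly bounded. Hence $\mathcal I$ splits into a bounded number of intervals, on each of which $|\xi\cdot\widetilde\gamma^{(l)}|\ge C_0|\xi|$ for a single $l$.

Van der Corput's lemma \citep[Chapter VIII, Proposition 2]{Stein} states that, for $l\ge2$, a real smooth function with $|\phi^{(l)}|\ge T$ on an interval satisfies $|\int e^{\ii\phi}|\le C_lT^{-1/l}$ there. For $l=1$, we integrate by parts and use the bound on $\widetilde\gamma''$. We obtain, uniformly in $(a,c)$,
\begin{equation}\label{eq:vdc}
\left|\int_{\mathcal I}e^{\ii\xi\cdot\widetilde\gamma(t)}\,dt\right|\le C(1+|\xi|)^{-1/d}.
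\end{equation}
Consider the image of Lebesgue measure on $\mathcal I^N$ under $\theta\mapsto N^{-1}\sum_i\widetilde\gamma(\theta_i)$. Its Fourier transform is $O((1+|\xi|)^{-N/d})$, which is integrable on $\R^d$ because $N>d^2$. So this measure has a bounded density and bounded support, uniformly in $(a,c)$. Up to a constant, we may therefore bound volumes by treating $\Gamma$, and $Y$ if $\varepsilon=1$, as free variables in a bounded set.

If $K\le\delta^2$, then $|z|=O(\delta)$ and $|\Gamma-\Gamma(P)|=O(\delta)$. For $\varepsilon=0$, this gives volume $O(\delta^{2\rho+D})=O(\delta^\kappa)$. For $\varepsilon=1$, equation \eqref{eq:extra} also gives
\[
\bigl|e^{c\cdot v_0^+}q(v_0^+)-e^{c\cdot v_0^-}q(v_0^-)-(a\cdot v_0)Y\bigr|=O(\delta).
\]
The gradient in $c$ of the first two terms at $c^*$ is a positive multiple of $v_0\notin\Lambda$. For fixed $(a,Y)$, the vector $c$ is thus confined to a set of volume $O(\delta^{\rho+1})$. The conditions on $a$ and $\Gamma$ contribute $O(\delta^\rho)$ and $O(\delta^D)$. The total is again $O(\delta^\kappa)$.

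Finally, consider the latent class model of Corollary \ref{cor:lc}. For fixed positive weights, replace $N^{-1}\sum_i$ by $\sum_iw_i$ throughout. By \eqref{eq:vdc}, the Fourier transform is at most a constant times
\[
\prod_i(1+w_i|\xi|)^{-1/d}\le(1+|\xi|)^{-N/d}\prod_iw_i^{-1/d}.
\]
The volume for fixed $w$ is therefore $O(\delta^\kappa\prod_iw_i^{-1/d})$. Since $d\ge2$, the last product is integrable over the simplex, and the bound $O(\delta^\kappa)$ follows.
\end{proof}

\end{document}
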